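# On the number of limit cycles in asymmetric neural networks: a proof by convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang, Folli, Lanza, Parisi, Ruocco and Zamponi expressed the mean number of limit cycles of a random neural network through a formal saddle point. We derive their formula from one covariance identity and log-concavity. The growth rate of closed trajectories is obtained for every fixed length $L$, every symmetry parameter $\eta\in[-1,1]$ and every symmetric coupling law of finite variance. For $|\eta|<1$ it is also the rate of cycles of least period $L$. The prefactor is obtained for Gaussian couplings with $|\eta|<1$, at a nondegenerate interior maximum. We also prove that uncorrelated configurations attain the largest rate for two-cycles when $\eta\ge0$, and for all $L$ when $\eta=0$.

## 1. Introduction

A recurrent network can hold a memory as a fixed point or as a periodic sequence of firing patterns. The number of these attractors is therefore a first measure of what it can store. A standard model has $N$ neurons $\sigma_i=\pm1$, updated in parallel by
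$$\sigma_i(t+1)=\operatorname{sgn}\sum_jJ_{ij}\sigma_j(t),\qquad J_{ii}=0 .$$
Throughout, the pairs $\xi_{ij}=(J_{ij},J_{ji})$, $i<j$, are independent. Their common law does not depend on $N$ and is invariant under exchange of the two entries. The entries have mean zero, variance one and correlation $\eta$. Up to scale, this includes the ensembles of [1] built from any symmetric law of finite variance.

Tanaka and Edwards [2] found the growth rate, or *complexity*, of fixed points at $\eta=1$. Its doubling for two-cycles goes back to Gutfreund, Reger and Young [3], and the case $\eta=0$ was studied by Schreckenberg [4] and by Bastolla and Parisi [5]. Hwang et al. [1], adapting [6], gave a formula for all $L$ and $\eta$. They write $NL$ step functions as singular Fourier integrals, expand in cumulants, insert delta functions for the order parameters and take a complex saddle point. The choice of that saddle is not justified.

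Rigorous work has concentrated on fixed points. Addario-Berry et al. [7] proved the result of [2]. McKenna and Wu [8] gave a short general method for Gaussian fields that become independent after conditioning on finitely many shared variables. This requires the shared part of the covariance to be positive semidefinite. For cycles it is indefinite as soon as $\eta\ne0$ and two of the configurations are linearly independent.

Here we place shared variables on *both* sides of the identity, and remove the unwanted ones by drawing a tangent plane to a concave function. All integrals are real, and the argument selects the saddle. For non-Gaussian couplings we use Lindeberg replacement, as [9] does for states with a few unstable spins. We then repair the unstable neurons by exchanging couplings, in the manner of the trades of [11]. Switching arguments also appear in the study of exact stability in [10].

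Section 2 states the theorem and proves the complexity formula. Section 3 evaluates it for $L=1$, $L=2$ and $\eta=0$, and Section 4 discusses its scope. The repair argument and the refinements are in the appendices.

## 2. Methods

### 2.1 Formalism and main statement

Fix $L$ and a boundary sign $P=\pm1$. A *history* is a vector $x\in\{\pm1\}^L$, extended by $x(L+1)=Px(1)$. Given histories $x_1,\dots,x_N$, put
$$h_i=N^{-1/2}\sum_jJ_{ij}x_j,\qquad O_x=\{h\in\mathbb R^L:\ x(t+1)h(t)>0\text{ for all }t\}.$$
The histories form a closed trajectory when $h_i\in O_{x_i}$ for every $i$. Our upper bounds hold for the closed orthants, so the convention for $\operatorname{sgn}0$ does not affect any growth rate.

A law $\mu$ on histories has entropy $H(\mu)$ and overlap matrix $Q_\mu=\sum_x\mu_xxx^T$. Let $\mathcal Q$ be the polytope of these matrices. For $\mathcal D\subset\mathcal Q$, let $Z_L^P(\mathcal D)$ count the closed trajectories whose empirical law has $Q_\mu\in\mathcal D$. Write $Z_L^P=Z_L^P(\mathcal Q)$, and let $n_L$ count the cycles of least period $L$.

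With $g\sim N(0,Q)$, set $\pi_x(Q,z)=\Pr(g+z\in O_x)$. The action of [1], with its one-site Fourier integral written as a probability, is
$$\mathcal S(Q,R,S)=-\sum_{t>s}R_{ts}Q_{ts}-\frac\eta2\operatorname{tr}S^2+\log\sum_xe^{\sum_{t>s}R_{ts}x(t)x(s)}\,\pi_x(Q,\eta Sx).$$

Let $V$ be the range of $Q$. For $\eta\ge0$, let $\mathcal A$ and $\mathcal B$ be the antisymmetric and the symmetric operators on $V$, with the Frobenius norm. For $\eta<0$, exchange the two. Put $\tau=\sqrt{|\eta|}$ and $\hat c=\tau Q^{1/2}cQ^{-1/2}$, where $Q^{-1/2}$ is zero on $V^\perp$. Define
$$\boxed{\ \Sigma_L^P(Q)=\sup_{b\in\mathcal B}\ \inf_{a\in\mathcal A,\,R}\ \mathcal S(Q,R,S),\qquad \eta S=\hat a+\hat b.\ }\tag{1}$$
At $\eta=0$ the variable $S$ is absent. For $Q=Q_\mu$ we also set
$$\phi_\mu(a,b)=\sum_x\mu_x\log\pi_x\big(Q,(\hat a+\hat b)x\big)+\tfrac12|a|^2-\tfrac12|b|^2,\qquad F(\mu)=\sup_b\inf_a\phi_\mu .$$

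**Theorem.**

**(i)** *For all $L$, $P$ and $\eta\in[-1,1]$,*
$$\lim_{N\to\infty}\frac1N\log\mathbb EZ_L^P=\sup_{\mathcal Q}\Sigma_L^P .$$
*More generally, $\sup_{\mathcal D}\Sigma_L^P$ is an upper bound for $\limsup N^{-1}\log\mathbb EZ_L^P(\mathcal D)$ if $\mathcal D$ is closed, and a lower bound for the $\liminf$ if $\mathcal D$ is open in $\mathcal Q$.*

**(ii)** *If $|\eta|<1$, then $N^{-1}\log\mathbb En_L\to\sup_{\mathcal Q}\Sigma_L^+$.*

**(iii)** *Let the couplings be Gaussian, $|\eta|<1$ and $\mathcal D$ closed. Suppose that $H+F$ has a unique maximizer $\mu$ subject to $Q_\mu\in\mathcal D$. Suppose also that $\mu$ has full support, $Q_\mu$ is interior to $\mathcal D$, and the Hessian of $H+F$ at $\mu$ is nonsingular. Then*
$$\mathbb EZ_L^P(\mathcal D)\sim\frac{e^{\mathcal H}}{\sqrt{|\det\mathcal S''|}}\,e^{N\Sigma_L^P(Q_\mu)},\qquad \mathcal H=-\frac{1+\eta}2\sum_x\mu_x\frac{(x\cdot\nabla_z)^2\pi_x}{\pi_x}.$$
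*Both $\mathcal H$ and the Hessian $\mathcal S''$, taken in $(Q_{ts},R_{ts})_{t>s}$ and $\tau S$, are evaluated at the corresponding saddle.*

Part (i) uses two classical facts.

- *Prékopa's theorem* [12]. The Gaussian measure of a translate of a convex set is a log-concave function of the translation.
- *The minimax theorem* [13, Theorem 37.3]. Let $f(y,z)$ be finite and continuous, concave in $y$ on a closed convex subset of $\mathbb R^m$, and convex in $z\in\mathbb R^n$. If some $f(\cdot,z)$ has compact superlevel sets, then $\sup_y\inf_zf=\inf_z\sup_yf$.

Let $\gamma$ be the standard Gaussian measure on $V$, and put $u_x=Q^{-1/2}x$ and $C_x=\{y\in V:Q^{1/2}y\in O_x\}$. Since $\sum_x\mu_xu_xu_x^T=I_V$, completing the square gives
$$\phi_\mu(a,b)=\sum_x\mu_x\log\int_{C_x}e^{\tau\langle y,(a+b)u_x\rangle}d\gamma(y)+\frac{1-\tau^2}2|a|^2-\frac{1+\tau^2}2|b|^2.\tag{2}$$
This is either finite everywhere or identically $-\infty$. It shows that $\phi_\mu+|b|^2$ is convex in $(a,b)$. By Prékopa's theorem, $\phi_\mu$ is strongly concave in $b$. Hence also $F(\mu)=\inf_a\sup_b\phi_\mu$.

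### 2.2 A Gaussian identity

In the *reference model* the couplings are Gaussian, and independent diagonal entries of variance $1+\eta$ are added. Fix histories with empirical law $\mu$, and let $Q=Q_\mu$. Since $\mathbb EJ_{ij}J_{kl}=\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}$,
$$\mathbb E\,h_ih_k^T=\delta_{ik}Q+\frac\eta N\,x_kx_i^T .$$
Let $U_{\mathcal A}$ and $U_{\mathcal B}$ be centred Gaussian elements of $\mathcal A$ and $\mathcal B$ with covariance $I/N$. They satisfy $\mathbb E(Uu)(Uv)^T=(\langle u,v\rangle I\pm vu^T)/2N$, with the plus sign for the symmetric one. Comparing covariances gives
$$\boxed{\ (h_i+\hat U_{\mathcal A}x_i)_{i\le N}\ \overset{d}{=}\ (g_i+\hat U_{\mathcal B}x_i)_{i\le N},\ }\tag{3}$$
where $g_i\sim N(0,Q)$, and $J$, the $g_i$ and the $U$'s are independent.

Take functions $0\le f_x\le1$ and put
$$p(c)=\mathbb E\prod_if_{x_i}(h_i+\hat cx_i),\qquad p_0(c)=\prod_i\mathbb Ef_{x_i}(g_i+\hat cx_i).$$
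Let $\phi^f$ be $\phi_\mu$ with $\pi_x(Q,z)$ replaced by $\mathbb Ef_x(g+z)$, and let $d=\dim\mathcal B$. By (3), for every $a\in\mathcal A$,
$$\mathbb E\,p(a+U_{\mathcal A})=\mathbb E\,p_0(a+U_{\mathcal B})=e^{-N|a|^2/2}\Big(\frac N{2\pi}\Big)^{d/2}\int_{\mathcal B}e^{N\phi^f(a,b)}\,db.\tag{4}$$

**Lemma 1.** *Suppose each $f_x$ is the indicator of a closed convex set of positive $N(0,Q)$ measure. Then $p(0)\ge2^{-d/2}\exp\big(N\inf_a\phi^f(a,b)\big)$ for every $b$.*

*Proof.* The function $\log p$ is concave and upper semicontinuous, so it is the infimum of its affine majorants. Thus for any $t>p(0)$ there is $a\in\mathcal A$ with $p(c)\le te^{-N\langle a,c\rangle}$ on $\mathcal A$. For this $a$, the left side of (4) is at most $te^{-N|a|^2/2}$.

As in (2), $\phi^f+|b|^2$ is convex. The mean of $\phi^f(a,b+v)$ and $\phi^f(a,b-v)$ is therefore at least $\phi^f(a,b)-|v|^2$. Pairing $v$ with $-v$ on the right side of (4) gives
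$$t\ge e^{N\phi^f(a,b)}\Big(\frac N{2\pi}\Big)^{d/2}\int e^{-N|v|^2}dv=2^{-d/2}e^{N\phi^f(a,b)}.\qquad\square$$

### 2.3 Probability of one trajectory

We return to the original couplings. Let $w=\exp(-\sum_i\psi_{x_i}(h_i))$, where the $\psi_x\ge0$ have bounded derivatives of orders one to three. A single pair $\xi$ enters only two fields. Taylor's formula gives, uniformly in the other couplings,
$$\frac{w(\xi)}{w(0)}=1+\frac{\ell_1(\xi)}{\sqrt N}+\frac{\ell_2(\xi)}N+O\Big(\frac{|\xi|^3}{N^{3/2}}e^{C|\xi|/\sqrt N}\Big),\tag{5}$$
where $\ell_1$ is linear and $\ell_2$ quadratic, with bounded coefficients.

The remainder has mean $o(1/N)$ if $\xi$ is Gaussian, or if $|\xi|\le o(\sqrt N)$ and its second moment is bounded. If the $\psi_x$ are bounded, the remainder is also $O(|\xi|^2/N)$, so the same holds for the original law by dominated convergence.

Consequently, exchanging two such laws with means $o(N^{-1/2})$ and the same limiting covariance multiplies $\mathbb Ew$ by $1+o(1/N)$. Doing so for all pairs costs $e^{o(N)}$. Deleting a pair, or inserting a Gaussian diagonal entry, costs $1+O(1/N)$.

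The corresponding statement for sharp constraints is proved in Appendix A. For $0<\kappa<1$ let $K_x=\{h:x(t+1)h(t)\ge4\kappa\text{ for all }t\}$.

**Lemma 2.** *Suppose the histories that occur have frequencies bounded away from zero. If $\Pr(h_i\in K_{x_i}\ \forall i)\ge e^{Nm}$ in the reference model for large $N$, then $\Pr(h_i\in O_{x_i}\ \forall i)\ge e^{Nm-o(N)}$ in the original model.*

**Proposition 3.** *If the empirical laws $\mu_N$ tend to $\mu$, then*
$$\limsup\frac1N\log\Pr(h_i\in O_{x_i}\ \forall i)\le F(\mu).$$
*If $\mu_N$ and $\mu$ have the same support, the limit exists and equals $F(\mu)$.*

*Proof. Upper bound.* Take $f_x=e^{-\lambda\psi_x}$, with $\psi_x$ as above, bounded, and vanishing exactly on the closure of $O_x$. The probability is at most $\mathbb E\prod_if_{x_i}(h_i)$.

Drop the factors of the $o(N)$ neurons whose histories lie outside the support of $\mu$. By (5), at cost $e^{o(N)}$ we may delete their couplings and pass to the reference model on the remaining neurons. It now suffices to bound $p(0)$, with overlap matrices that converge to $Q_\mu$ and have the same range.

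Since $\log f_x$ is Lipschitz, $p(c)\ge p(0)e^{-CN|c|}$. On the left of (4), keep only the event $|a+U_{\mathcal A}|\le1/N$, which has probability $e^{-N|a|^2/2-o(N)}$. Laplace's method on the right gives
$$\limsup N^{-1}\log p(0)\le\sup_b\phi^f(a,b)\qquad\text{for every }a.$$
As $\lambda\to\infty$, the continuous functions $\phi^f(a,\cdot)\le(|a|^2-|\cdot|^2)/2$ decrease to $\phi_\mu(a,\cdot)$, so their suprema converge. Now take the infimum over $a$.

*Lower bound.* Fix $b$ and a real number $m<\inf_a\phi_\mu(a,b)$. We claim that the convex function $\phi_\mu(\cdot,b)$ tends to $+\infty$ along every ray $\mathbb R_+e$. For $\tau<1$ this is clear from (2). For $\tau=1$, the form $\langle y,eu_x\rangle$ must be positive somewhere on a cone $C_x$ with $\mu_x>0$, since otherwise (2) would tend to $-\infty$. That term grows superlinearly, while the others have affine lower bounds.

The minimum of such a function is stable under pointwise convergence of convex functions. Hence, for small $\kappa$ and large $N$, Lemma 1 with $f_x=1_{K_x}$ gives $p(0)\ge e^{Nm}$. Lemma 2 completes the proof. $\square$

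### 2.4 Average number of cycles

*Proof of Theorem (i).* There are polynomially many empirical laws, and each is realized by $e^{NH(\mu)+o(N)}$ assignments of histories. Every $\mu$ is a limit of empirical laws with the same support. Proposition 3 and compactness therefore give (i), with $\sup_{Q_\mu=Q}(H+F)$ in place of $\Sigma_L^P(Q)$.

To identify the two, hold $Q$ fixed inside $\phi_\mu$, and discard the histories with $O_x\cap V=\emptyset$, for which $\pi_x=0$. Then $H+\phi_\mu$ is concave in $\mu$. Two applications of the minimax theorem give
$$\sup_{Q_\mu=Q}(H+F)=\sup_b\inf_a\sup_{Q_\mu=Q}(H+\phi_\mu)=\sup_b\inf_{a,R}\sup_\mu\Big[H+\phi_\mu+\sum_{t>s}R_{ts}(Q_\mu-Q)_{ts}\Big].$$
This is (1), because $\sup_\mu[H+\sum\mu_xv_x]=\log\sum e^{v_x}$ and, for $\eta\neq0$, $\eta\operatorname{tr}S^2=|b|^2-|a|^2$. At $\eta=0$ the optimum is $a=b=0$. $\square$

Parts (ii) and (iii) are proved in Appendices B and C.

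## 3. Results

### 3.1 Fixed points: $L=1$

Let $\Phi$ be the standard normal distribution function. For either $P$, formula (1) becomes
$$\Sigma_1(\eta)=\operatorname*{ext}_S\Big[\log2\Phi(\eta S)-\frac\eta2S^2\Big].$$
The extremum is a supremum for $\eta>0$ and an infimum for $\eta<0$. At $\eta=1$ this is the value $0.199\ldots$ of [2].

### 3.2 Cycles with $L=2$

At $Q=I$ the sign $\sigma=x(1)x(2)$ is unbiased under $\mu$, and
$$\pi_x=\Phi\big(\eta(S_{12}+\sigma S_{11})\big)\,\Phi\big(P\eta(S_{21}+\sigma S_{22})\big).$$
Thus $\phi_\mu$ is the same for all such $\mu$, and the uniform law is optimal.

The function $\phi_\mu$ is invariant under $(S_{11},S_{22})\mapsto-(S_{11},S_{22})$ and under $(S_{11},S_{12})\leftrightarrow P(S_{22},S_{21})$. Both maps preserve $\mathcal A$ and $\mathcal B$. By concavity in $b$ and convexity in $a$, we may restrict to the invariant matrices $S_{11}=S_{22}=0$, $S_{21}=PS_{12}=s$. There $H+\phi_\mu=2\log2\Phi(P\eta s)-P\eta s^2$, so
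$$\boxed{\ \Sigma_2^P(I)=2\Sigma_1(P\eta).\ }$$
For $P\eta>0$, Appendix D shows that $Q=I$ is a global maximizer, so this is the growth rate of $\mathbb EZ_2^P$. In [1] this dominance was checked numerically.

### 3.3 Vanishing complexity and prefactor at $\eta=0$

The numbers $\pi_x(Q,0)$ sum to one, so
$$H+F=-\sum_x\mu_x\log\frac{\mu_x}{\pi_x(Q_\mu,0)}\le0,$$
with equality for the uniform law. This proves the dominance conjectured in [1]:
$$\boxed{\ \sup_{\mathcal Q}\Sigma_L^P=\Sigma_L^P(I)=0\quad\text{for all }L\text{ at }\eta=0.\ }$$

Equality forces $\mu=\pi(Q_\mu,0)$. By the arcsine formula for Gaussian signs, this gives $Q_{t+1,s+1}=\frac2\pi\arcsin Q_{ts}$, the overlap map of [5]. The map strictly decreases $|q|$ for $0<|q|<1$, so periodicity leaves only the values $0$ and $\pm1$. The uniform law is therefore the unique maximizer for
$$\mathcal D=\{Q:|Q_{ts}|\le1-\delta\text{ for }t\ne s\},\qquad0<\delta<1.$$

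Since $\mathcal S(Q,0)=0$, the $QQ$ block of $\mathcal S''$ vanishes. The mixed block is $\frac2\pi\Theta-I$, where $\Theta$ is the signed time shift on pairs $\{t,s\}$. This shift has $\lfloor(L-1)/2\rfloor$ orbits of length $L$ and sign $+$. For even $L$ it has one more, of length $L/2$ and sign $P$. So $\mathcal S''$ is nonsingular, and by (8) below so is $(H+F)''$.

In $\mathcal H$ the diagonal terms vanish, and the term $t\ne s$ is $-\frac1\pi$ times the mean of $x(t)x(s)x(t+1)x(s+1)$. This mean is $P$ if $L=2$ and zero otherwise. For Gaussian couplings we recover the constants of [1]:
$$\mathbb EZ_L^P(\mathcal D)\to\frac{e^{-2P\delta_{L,2}/\pi}}{\big(1-(2/\pi)^L\big)^{\lfloor(L-1)/2\rfloor}}\times\begin{cases}1,&L\text{ odd},\\ \big(1-P(2/\pi)^{L/2}\big)^{-1},&L\text{ even}.\end{cases}$$

## 4. Discussion and conclusions

Identity (3) explains the shape of the saddle. Directions in which the correlation $\eta$ adds variance are maximized, and those in which it removes variance are minimized. Three remarks delimit the result.

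- **The overlap restriction matters.** By (i), (ii) and $Z_L^+\ge Z_1^+$, cycles of least period $L$ grow at rate at least $\Sigma_1$ when $|\eta|<1$. Since $\Sigma_1\sim\eta/\pi$, smaller saddle values in [1], such as $20\eta^3/\pi^3$ for $L=3$ and small $\eta>0$, can only describe counts with restricted overlaps.
- **The prefactor is proved only for Gaussian couplings.** Under the hypotheses of (i) it need not exist. For independent $\pm1$ couplings and odd $N$, we have $\mathbb EZ_1^+=(1-\Pr(h_1=0))^N$, which decays exponentially in $\sqrt N$. We do not prove the fourth-cumulant correction to the prefactor proposed in [1].
- **Other findings of [1] are not treated.** These are the numerical optimization at $L=3$, the expansions in $\eta$, and the conjectures on the largest complexity and the transition to chaos.

## Appendix A. Proof of Lemma 2

**Truncation.** Choose $\varepsilon_N\to0$ so slowly that $\mathbb E[|\xi|^2;|\xi|>\varepsilon_N\sqrt N]=o(\varepsilon_N^2)$. Condition on $|\xi_{ij}|\le\varepsilon_N\sqrt N$ for all pairs. This event has probability $e^{-o(N)}$. The conditioned pairs have mean $o(N^{-1/2})$ and the same limiting covariance.

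**Few neurons need repair.** Put
$$d_i=\max_t\big(4\kappa-x_i(t+1)h_i(t)\big)_+,\qquad r_i=\frac1N\sum_j|\xi_{ij}|^2,\qquad\chi=\prod_i(1-r_i/M)_+,$$
with $M>3$. In $w$ take $\psi_x(h)=\lambda\sum_t\beta(4\kappa-x(t+1)h(t))$, where $\beta\ge0$ is smooth, vanishes on $(-\infty,0]$ and equals the identity on $[\kappa,\infty)$.

As a function of a single $|\xi|^2$, the factor $\chi$ is convex and nonincreasing. Under the law of $\xi$ weighted by $w$, the mean of $|\xi|^2$ is $2+o(1)$. Jensen's inequality gives $\mathbb E_\xi[w\chi]\ge\mathbb E_\xi[w]\,\chi|_{|\xi|^2=3}$. Apply this and (5) to each pair in turn, and then insert the diagonal. Since $w=1$ when all $h_i\in K_{x_i}$,
$$\mathbb E[w\chi]\ge(1-3/M)^Ne^{Nm-o(N)}.\tag{6}$$

Let $k_i=0$ if $d_i\le\kappa$. Otherwise let $k_i$ be the least power of two that is at least $d_i/\kappa$. Then $w\le\exp(-\frac12\lambda\kappa\sum k_i)$. Fix $\delta>0$ smaller than all the frequencies. For large $\lambda$, the event $\sum k_i>\delta N$ contributes negligibly to (6).

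For a deterministic vector $k$, let $E(k)$ be the event that
$$d_i\le\kappa,\ \ r_i\le M\quad\text{if }k_i=0;\qquad d_i\le(2+k_i)\kappa,\ \ r_i\le2M\quad\text{if }k_i>0 .$$
By pigeonhole, some $k$ with $\sum k_i\le\delta N$, whose nonzero entries are powers of two, satisfies
$$\Pr E(k)\ge\binom{N+\lfloor\delta N\rfloor}{N}^{-1}(1-3/M)^Ne^{Nm-o(N)}.$$

**Repair.** If $k_i\ge2$, choose $i'$ with the same history and $k_{i'}=0$. For each $j\ne i,i'$, exchange $\xi_{ij}$ and $\xi_{i'j}$ independently with probability $1/2$. This preserves the law of the couplings, and it leaves $v_j=(h_j,r_j)$ unchanged for $j\ne i,i'$.

The new values of $v_i$ and $v_{i'}$ are $\frac12(v_i+v_{i'})\pm Y+o(1)$. Given couplings in $E(k)$, the vector $Y$ is a sum of independent symmetric terms of size $O(\varepsilon_N)$ and total variance $O(M)$. By the central limit theorem, every subsequential limit of such sums is a centred Gaussian. Hence $\Pr(|Y|<\kappa/4)\ge c(M,\kappa)>0$ uniformly for large $N$.

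The deficit $d_i$ is a convex, 1-Lipschitz function of $h_i$. When $|Y|<\kappa/4$, both new deficits are therefore at most
$$\tfrac12(3+k_i)\kappa+\tfrac12\kappa=(2+k_i/2)\kappa,$$
and both new values of $r$ are at most $2M$. Thus $\Pr E(k')\ge c\Pr E(k)$, where $k'$ has $(k_i/2,k_i/2)$ in place of $(k_i,0)$.

Each step preserves $\sum k_i$ and adds a nonzero entry. After at most $\delta N$ steps all entries are at most one. Then every $d_i\le3\kappa$, so every $h_i\in O_{x_i}$. The total loss is at most a factor $c^{\delta N}$. Let $\delta\to0$ and then $M\to\infty$. $\square$

## Appendix B. Cycles of least period $L$

We have $n_L\le Z_L^+$. Conversely, a periodic trajectory in which every history occurs has least period $L$. For (ii) it therefore suffices to prove
$$\liminf_{\varepsilon\to0}F(\mu_\varepsilon)\ge F(\mu),\qquad\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\cdot\text{uniform},$$
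when $F(\mu)>-\infty$. The overlap matrix of $\mu_\varepsilon$ is $(1-\varepsilon)Q+\varepsilon I$. Fix $b$ on $V$, extend it by zero, and use (2).

If $\mu_x>0$, then $u_x$ converges and the cone tends to $C_x+V^\perp$. The limiting integral is at least the original one, with $a$ compressed to $V$.

If $\mu_x=0$, the weight is $O(\varepsilon)$ and $|u_x|=O(\varepsilon^{-1/2})$. The part of the cone in the unit ball has measure at least $c\varepsilon^{L/2}$. Such a term is therefore at least $-o(1)(1+|a|)$.

Since $\tau<1$, the quadratic term confines the infimum over $a$ to a bounded set, on which these estimates are uniform. Compression does not increase $|a|$, so $\liminf F(\mu_\varepsilon)\ge\inf_a\phi_\mu(a,b)$. Take the supremum over $b$. $\square$

## Appendix C. The Gaussian prefactor

By Proposition 3, only empirical laws near the maximizer matter. For these, (3) holds exactly with zero diagonal if $g_i$ has covariance $Q-(1+\eta)x_ix_i^T/N$. By the heat equation, this change multiplies $p_0$ by $e^{\mathcal H+o(1)}$.

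Since $\tau<1$, the function $\phi=\phi_\mu$ has a unique saddle $(a_0,b_0)$, which is smooth in $\mu$. Put $\Gamma=\phi_{aa}-\phi_{ab}\phi_{bb}^{-1}\phi_{ba}$, a positive definite matrix, and
$$\rho_N(v)=(2\pi)^{-\dim\mathcal A/2}\,p(v/\sqrt N)\,e^{-|v|^2/2+\sqrt N\langle a_0,v\rangle},\qquad v\in\mathcal A.$$
Take $a=a_0+\alpha/\sqrt N$ in the first equality of (4), and apply Laplace's method to its right side, whose integrand is log-concave. This gives
$$\int\rho_N(v)e^{\langle\alpha,v\rangle}dv\sim e^{NF+\mathcal H}\det(-\phi_{bb})^{-1/2}e^{\langle\alpha,\Gamma\alpha\rangle/2}.$$
So $\rho_N$, once normalized, converges in distribution to $N(0,\Gamma)$. Log-concave densities that converge in distribution to a continuous density converge to it uniformly [14, Proposition 2]. Evaluating at $v=0$ gives
$$p(0)\sim e^{NF+\mathcal H}\,|\det\phi''|^{-1/2}.$$
This holds along every convergent sequence of empirical laws near the maximizer, hence locally uniformly. Stirling's formula and summation over $\mu$ yield the prefactor
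$$e^{\mathcal H}\left|\frac{\det H''}{\det\phi''\,\det(H+F)''}\right|^{1/2}.\tag{7}$$

Now regard $H+\phi+\sum_{t>s}R_{ts}(Q_\mu-Q)_{ts}$ as a function of independent variables $\mu,Q,R,a,b$, and compute its Hessian determinant by Schur complements. Eliminating $(Q,R)$, whose block has determinant $\pm1$, and then $(a,b)$ leaves $H+F$. Eliminating $\mu$ instead leaves $\mathcal S$. Therefore
$$|\det\phi''\,\det(H+F)''|=|\det H''\,\det\mathcal S''|.\tag{8}$$
The change of variables from $a+b$ to $\tau S$ is a conjugation up to sign, so its Jacobian has modulus one. At $\eta=0$ the $(a,b)$ block contributes a factor one. Equations (7) and (8) prove (iii). $\square$

## Appendix D. Dominance of $Q=I$ for $L=2$

Let $\eta\ne0$. Take $a=0$ and use $|b|^2=\sum_x\mu_x|bu_x|^2$. Optimizing each vector $bu_x$ separately gives
$$H+F\le\log\sum_x\sup_z\gamma(C_x-z)\,e^{-|z|^2/2|\eta|}.$$
The four cones are wedges with half-angles $\theta,\theta,\frac\pi2-\theta,\frac\pi2-\theta$, and singular $Q$ corresponds to $\theta=0$. By symmetry and log-concavity, the best $z$ lies on the axis of the wedge. Write
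$$G(\theta,u)=\gamma\{|y_2|<(y_1+u)\tan\theta\},\qquad\omega=Ge^{-u^2/2|\eta|},\qquad W(\theta)=\max_u\omega .$$
We show that $W$ is concave. Then $H+F\le\log4W(\pi/4)=2\Sigma_1(|\eta|)$, as required.

Let $0<\theta<\pi/2$, $s=\sin\theta$, $t=\cos\theta$ and $\varphi=\Phi'$. Differentiating the wedge gives
$$G_\theta=2\varphi(us)\int_0^\infty r\varphi(r-ut)\,dr,\qquad G_u=2s\varphi(us)\Phi(ut).$$
Let $m$ and $k$ be the means of $r$ and $1/r$ under the density proportional to $r\varphi(r-ut)$ on $r>0$. Then $m=ut+k$ and $mk\ge1$. Put
$$\rho=G_\theta/G,\qquad\zeta=\rho s-t,\qquad\Delta=us^2+k\zeta=-\partial_u\log\rho .$$
At the maximizer, $u=|\eta|\rho sk>0$. In polar coordinates,
$$\frac1\rho=\int_0^\theta\frac{I(u\cos\alpha)}{I(u\cos\theta)}\,d\alpha,\qquad I(z)=\int_0^\infty re^{zr-r^2/2}dr .$$
Since $I$ is increasing and log-convex, $\rho\le1/\theta$ and $\Delta\ge0$.

Differentiating once more at the maximizer,
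$$\frac{\omega_{\theta\theta}}{\rho\omega}=-usm,\qquad\frac{\omega_{\theta u}}{\rho\omega}=-\Delta,\qquad\frac{\omega_{uu}}{\rho\omega}=-s\Big(\frac ku+k\Delta+(mk-1)t\Big).$$
Hence
$$\frac{\det\omega''}{(\rho\omega)^2}\ge s^2mk+us^2\Delta-\Delta^2=k(s^2m-\Delta\zeta).$$
The classical inequality $\sin\theta/\theta\le(2+\cos\theta)/3$ gives $\zeta\le\frac23(1-t)\le\frac23s^2$. Also $u\le k(\zeta+t)$, so $\Delta\le k(2\zeta+t)\le\frac43m$. Thus $\Delta\zeta\le\frac89s^2m$, and $W''=\det\omega''/\omega_{uu}<0$. $\square$
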